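\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\eps}{\varepsilon}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\capm}{\mathrm{cap}}

\begin{document}
\title{How Many Bellman Updates Does Soundness Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sound variants of value iteration approximate reachability probabilities in Markov decision processes (MDPs) with a guaranteed precision $\eps$. We ask how many iterations any such method needs. An algorithm may apply Bellman updates to vectors of its choice and sees the maximizing actions. It has no other access to the probabilities, and all other computation is free. Let $n$ be the number of states and let $H$ bound the expected time to absorption. If $n$ exceeds a polynomial in $H$ and $1/\eps$, then $(1+o(1))H\ln(1/\eps)$ iterations are necessary and sufficient as $H\to\infty$ and $\eps\to0$. Sound value iteration attains this bound. Updating states one at a time, in any adaptive order, saves at most a constant factor, and $\Omega(H)$ updates per state can be necessary even when the first iterate is already accurate. For long horizons the answer changes. A sound algorithm that knows $H$ needs only $O(n(\log(n/\eps)+\log\log H))$ iterations, with exponential computation between them. For fixed $\eps\le1/4$ and $H\ge2^{n^5}$ this is optimal up to a factor $O(\log n)$. The lower bounds hold for randomized algorithms and use MDPs whose number of actions per state grows with $n$.
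\end{abstract}

\section{Introduction}

Markov decision processes (MDPs)~\cite{Put} describe systems that are subject to both choice and chance. Probabilistic model checking~\cite{BK} reduces many questions about them to one task: compute the maximal probability of reaching a goal. The usual tool is value iteration, which applies the Bellman function until the vector appears to be stable.

An iteration that appears stable can be far from its limit~\cite{HM}. Interval iteration~\cite{HM,Br,Ba} therefore adds a sequence of upper bounds. The sound value iteration of Quatmann and Katoen~\cite{QK} derives both bounds from the probabilities of having reached the goal and of still being undecided after $k$ steps. Later methods guess bounds and then verify them~\cite{HK,CJSS}. The experiments in~\cite{QK} show that a second vector, used well, saves iterations, and that a sound method can compete with the unsound one. This raises two questions. How many iterations could be saved by a better choice of vectors and a better use of the results? And can a sound method always stop soon after plain value iteration has become accurate?

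This paper studies both questions for all algorithms that access the MDP through Bellman updates. A \emph{backup} takes a state and an arbitrary vector and returns a maximizing action with its transition probabilities. A \emph{sweep} does so at all states for one vector. Other computation is free. The model contains value, interval, optimistic and policy iteration, their accelerated and asynchronous forms, and cutting-plane methods. Let $n$ be the number of states, $\eps$ the precision, and $H$ a known bound on the \emph{horizon}, the maximal expected number of steps until absorption.

\emph{For short horizons, the worst-case iteration count of sound value iteration is asymptotically optimal in this model. For very long horizons and fixed precision, the optimal count is $n\log\log H$ up to a factor $O(\log n)$.} More precisely, we prove the following for $\eps\le1/20$ and $H\ge20$.
\begin{enumerate}
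\item[(i)] Sound value iteration needs at most $\lceil H\ln(2/\eps)\rceil$ iterations. Every algorithm needs $K=\lfloor(H-1)\ln(1/(3\eps))\rfloor$ sweeps if $n>8K^2$ (Theorem~\ref{thm:sweeps}).
\item[(ii)] If $n\ge5HK^3/\eps$, every algorithm needs $\Omega(nH\log(1/\eps))$ backups, although it may choose a new state and a new vector each time (Theorem~\ref{thm:backups}).
\item[(iii)] If $n\ge H^4/\eps$, every algorithm needs $\Omega(nH)$ backups on some MDP for which one step of value iteration is accurate at all states (Theorem~\ref{thm:price}).
\item[(iv)] For all $n$ and $H$, a deterministic sound algorithm gets by with $O(n(\log(n/\eps)+\log\log H))$ sweeps (Theorem~\ref{thm:upper}).
\item[(v)] If $n$ is large and $H\ge2^{n^5}$, every algorithm needs $\Omega(n\log\log H/\log n)$ sweeps (Theorem~\ref{thm:long}).
\end{enumerate}
The lower bounds allow randomization and an error probability of $1/3$. They count updates, and do not apply to algorithms that read the probabilities of all actions. The hard MDPs have many actions per state: at most $n$ in (i), $n^{\mathrm{poly}(H/\eps)}$ in (ii) and (iii), and $O(n\sqrt{\log H})$ in (v). The algorithm in (iv) spends exponential time between sweeps.

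Earlier lower bounds in terms of the horizon concern particular algorithms~\cite{LDK,HM}, or methods whose iterates lie in the span of earlier residuals~\cite{GG,LR}. The hard instances for the latter are Markov chains, which one sweep solves in our model. In convex optimization, span conditions are removed by rotating the instance~\cite{NY}, but rotations do not preserve stochastic matrices. We instead hide the useful actions behind useless ones that look better for the queried vector. Lower bounds for symbolic graph algorithms~\cite{CDHL} are related in spirit.

As for upper bounds, cutting-plane methods~\cite{Va} need $O(n\log(nH/\eps))$ sweeps. This is quadratic in $n$ when $H=2^{\Theta(n)}$. Chatterjee \emph{et al.}~\cite{CJSS} obtain subexponentially many updates for Markov chains and ask for the same for MDPs after polynomial-time preprocessing. Result (iv) gives a nearly linear count, but not within that time limit. Its proof adapts two known ideas. Chen, Li and Yannakakis~\cite{CLY} find fixpoints of contractions by querying a point that is balanced among the remaining candidates. Asadi and Chatterjee~\cite{AC} obtain bounds with short descriptions by applying a convex function to the values; Frederiksen and Miltersen~\cite{FM} had used floating-point strategies for a similar purpose. Such bounds are combined with sign tests in a recent polynomial-time approximation algorithm for concurrent games~\cite{CSG}. We know of no earlier bound that is nearly linear in $n$ and doubly logarithmic in $H$, nor of a lower bound of that form.

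\section{Preliminaries}

We write $x[s]$ for the entry of a vector $x$ at $s$. Vectors are compared entrywise, and $\log$ has base two. Throughout, $H\ge4$ is an integer and $0<\eps\le1/4$.

\subsection{Probabilistic Models and Their Horizon}

\begin{definition}[MDP]
An \emph{MDP} $\M$ has a set $S$ of $n$ states, an initial state $s_I\in S$, and two further absorbing states, the goal $\top$ and the sink $\bot$. Each $s\in S$ has a finite, nonempty, ordered list $\Act(s)$ of \emph{actions}. An action is a probability distribution on $S\cup\{\top,\bot\}$.
\end{definition}
A scheduler picks an action after each finite path. Let $T[s]$ be the supremum, over all schedulers, of the expected number of steps from $s$ to $\{\top,\bot\}$. The \emph{horizon} of $\M$ is $\max_sT[s]$. It is finite exactly if $\M$ is contracting in the sense of~\cite{QK}. In that case it is at most $np^{-n}$, where $p$ is the least positive transition probability, because any $n$ steps lead to absorption with probability at least $p^n$.

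Let $v[s]$ be the maximal probability of reaching $\top$ from $s$. We extend each $x\in\RR^S$ by $x[\top]=1$ and $x[\bot]=0$, and put $\alpha\cdot x=\sum_t\alpha(t)x[t]$. The \emph{Bellman function} is
\[
f(x)[s]=\max_{\alpha\in\Act(s)}\alpha\cdot x .
\]
For a finite horizon, $v$ is the unique fixpoint of $f$, and $f(x)\le x$ implies $v\le x$~\cite{Put}.

Put $\gamma=1-1/H$. To \emph{discount} an MDP, we multiply every action by $\gamma$ and send the remaining probability $1/H$ to $\bot$. The result has horizon at most $H$. For every vector it has the same maximizing actions as before.

\subsection{Probabilistic Model Checking via Bellman Updates}

\begin{definition}[Backup, Sweep]
A \emph{backup} at $s\in S$ for $x\in\RR^S$ returns the first distribution $\alpha$ in $\Act(s)$ that maximizes $\alpha\cdot x$. A \emph{sweep} for $x$ returns the backups for $x$ at all states.
\end{definition}

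\begin{problem}
Given $S$, $s_I$, $H$, $\eps$ and access to backups or sweeps of an MDP of horizon at most $H$, compute $r$ with $|r-v[s_I]|<\eps$.
\end{problem}
An algorithm is \emph{correct} if it succeeds with probability at least $2/3$ on every such MDP. It is \emph{sound} if it always succeeds. Actions that have been returned may be stored and used freely. For instance, evaluating a greedy scheduler exactly costs nothing.

We first recall the guarantee for the two vectors of~\cite{QK}.

\begin{proposition}\label{prop:svi}
There is a sound algorithm that makes $\lceil H\ln(2/\eps)\rceil$ sweeps.
\end{proposition}
\begin{proof}
Start with $x_0=0$ and $y_0=1$ on $S$. In iteration $k$, sweep for $x_{k-1}+y_{k-1}$ and obtain actions $\alpha_s$. Set $x_k[s]=\alpha_s\cdot x_{k-1}$ and $y_k[s]=\sum_{t\in S}\alpha_s(t)y_{k-1}[t]$. Then $x_k\le v\le f^k(1)=x_k+y_k$.

Moreover $y_k[s]=q_k$, where $q_j$ is the probability that a certain scheduler is not absorbed within $j$ steps from $s$. The tails $R_j=\sum_{i\ge j}q_i$ satisfy $R_j\le Hq_j$, so $R_0\le H$ and $R_{j+1}\le\gamma R_j$. For $k\ge H$ we get $Hq_k\le R_{k-H}\le He^{1-k/H}$. Hence $y_k<2\eps$ for the stated $k$, and $x_k[s_I]+y_k[s_I]/2$ is a valid output. \qed
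\end{proof}
This is sound value iteration with its scalar bounds fixed at $0$ and $1$. The full algorithm in~\cite{QK} also tightens these bounds, and started from $0$ and $1$ it obeys the same iteration bound. Its decision values inspect non-maximizing actions, so that refinement lies outside our model.

All our lower bounds use the next lemma, an instance of Yao's principle~\cite{Yao}. A \emph{query} is a backup or a sweep, depending on the context.

\begin{lemma}\label{lem:yao}
Let $(\M,\M')$ be a random pair of MDPs of horizon at most $H$, where $\M'$ arises from $\M$ by deleting one action $\alpha^*$, and the values at $s_I$ differ by more than $2\eps$. Suppose that every deterministic strategy making $Q$ queries to $\M$ receives $\alpha^*$ with probability at most $1/5$. Then, for every correct algorithm, there is an $\M'$ on which it makes more than $Q$ queries with probability at least $2/15$.
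\end{lemma}
\begin{proof}
Run the algorithm on $\M$ and $\M'$ with the same random choices. The runs agree until $\alpha^*$ is returned. With probability at least $1/3$ both outputs are right and hence different. This requires that $\alpha^*$ is returned within $Q$ queries, or that the run on $\M'$ makes more than $Q$ queries. The latter thus has probability at least $1/3-1/5$. \qed
\end{proof}
When we say that an algorithm \emph{needs} a number of queries, we mean that it makes that many with probability at least $2/15$ on some MDP. This bounds the worst-case cost and, up to a constant, the expected cost.

\section{Lower Bounds for Short Horizons}

We show that Proposition~\ref{prop:svi} cannot be improved when the state space is large compared with the horizon. Let
\[
K=\lfloor(H-1)\ln(1/(3\eps))\rfloor .
\]
Since $\gamma\ge e^{-1/(H-1)}$, we have $\gamma^K\ge3\eps$.

\begin{theorem}\label{thm:sweeps}
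Every correct algorithm needs $\min\{K,\lfloor\sqrt{(n-1)/8}\rfloor\}$ sweeps. This holds for discounted deterministic MDPs with at most $n$ actions per state.
\end{theorem}
The ratio of $K$ to the bound in Proposition~\ref{prop:svi} tends to one as $H\to\infty$ and $\eps\to0$. Gauss-Seidel and topological value iteration are not made of sweeps, since they use new values immediately. The next theorem covers them.

\begin{theorem}\label{thm:backups}
For $\eps\le1/20$ and $n\ge5HK^3/\eps$, every correct algorithm needs $\Omega(nH\log(1/\eps))$ backups.
\end{theorem}

\begin{theorem}\label{thm:price}
For $\eps\le1/20$, $H\ge20$ and $n\ge H^4/\eps$, every correct algorithm needs $\Omega(nH)$ backups on some MDP of horizon at most $H$ with
\[
1/2\le f(0)[s]\le v[s]<1/2+\eps\qquad\text{for all }s\in S.
\]
\end{theorem}
On such an MDP, one step of value iteration is accurate everywhere, in both the absolute and the relative sense. The remaining work serves only to establish this fact.

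\subsection{Hiding a Path from Sweeps}

\begin{proof}[of Theorem~\ref{thm:sweeps}]
Let $L\ge1$ be the claimed bound, $W=S\setminus\{s_I\}$ and $N=|W|\ge8L^2$. Draw $p_1,\dots,p_{L-1}$ independently and uniformly from $W$, and put $p_0=\top$ and $p_L=s_I$. The states in $D=W\setminus\{p_1,\dots,p_{L-1}\}$ are \emph{decoys}. Every state can move to any decoy. These actions come first, in a fixed order of $W$. For $1\le i\le L$, state $p_i$ can also move to $p_{i-1}$; we call this action \emph{edge $i$}. Discounting gives $\M$, and deleting edge $L$ gives $\M'$. The value at $s_I$ is at least $\gamma^L\ge3\eps$ in $\M$. It is $0$ in $\M'$, because no action leads from a decoy to the path.

Fix a deterministic strategy and simulate $L-1$ sweeps as follows. If $x_i$ is its $i$th vector, let $d_i$ be the first maximizer of $x_i$ on $W\setminus\{p_1,\dots,p_{i-1}\}$. Each state returns the best among the move to $d_i$ and those of the edges $1,\dots,i$ that it owns. By induction, $x_i$ and $d_i$ depend only on $p_1,\dots,p_{i-1}$. So with probability at least $1-L^2/N-L^2/(2N)\ge4/5$, we have $d_i\notin\{p_i,\dots,p_{L-1}\}$ for all $i$ and the $p_j$ are distinct.

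In that event $d_i$ is the best decoy for $x_i$, and $x_i[p_{j-1}]\le x_i[d_i]$ for all $j>i$. Hence the real $i$th sweep returns no edge $j>i$ and agrees with the simulation. In particular, edge $L$ is not returned. Lemma~\ref{lem:yao} applies with $Q=L-1$. \qed
\end{proof}

\subsection{Hiding a Path from Backups}

Separate backups could expose the decoys one by one. We therefore replace them by actions that carry no information at all.

Let $N=\lfloor(n-1)/2\rfloor$, and let $U,W\subseteq S\setminus\{s_I\}$ be disjoint sets of size $N$. A remaining state, if any, moves to $\bot$. For parameters $L$ and $m\le N$, the MDP has the following actions, in this order.
\begin{itemize}
\item State $s_I$ can move to any state in $U$.
\item For every $m$-element set $B\subseteq W$, every state in $U\cup W$ can \emph{jump} to a uniformly random state of $B$.
\item For $1\le i\le L$, state $p_i$ can move to $p_{i-1}$ (edge $i$). Here $p_0=\top$, while $p_1,\dots,p_{L-1}\in W$ and $p_L\in U$ are independent and uniform.
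\end{itemize}
Discounting gives $\M$, and deleting edge $L$ gives $\M'$. In $\M'$, a path from $s_I$ to $\top$ requires a jump that lands in $\{p_1,\dots,p_{L-1}\}$. Each jump does so with probability at most $L/m$, and the expected number of jumps is at most $H$. Hence
\begin{equation}\label{eq:no}
v[s_I]\le HL/m\quad\text{in }\M'.
\end{equation}

\begin{lemma}\label{lem:backups}
If $N\ge L^2m$, a deterministic strategy making $Q\le NL/40$ backups in $\M$ receives edge $L$ with probability at most $1/5$. This holds wherever edge $1$ leads.
\end{lemma}
\begin{proof}
Let $\mathrm{Top}(x)$ consist of $m$ states of $W$ with the largest entries in $x$, with ties resolved in a fixed way. For $j\ge2$, a backup at $s$ for $x$ returns edge $j$ only if
\begin{equation}\label{eq:lucky}
s=p_j\quad\text{and}\quad p_{j-1}\in\mathrm{Top}(x),
\end{equation}
since otherwise the jump to $\mathrm{Top}(x)$ is at least as good.

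We simulate the strategy in stages $1,\dots,L$. In stage $i$, backups are answered as if only the edges $1,\dots,i$ existed. The stage ends with the first backup at $p_i$, or after $\lceil N/2\rceil$ backups. Then $p_i$ is added to the history. Given the history at any time in stage $i$, the state $p_i$ is uniform on a set of at least $N/2$ states. The later $p_j$ are uniform and independent of it and of each other.

Each backup is thus at $p_i$ with probability at most $2/N$, and at most $2Q/N$ stages end by timeout. The expected number of completed stages is at most $4Q/N\le L/10$. So stage $L$ is completed with probability at most $1/10$.

Call a backup in stage $i$ \emph{lucky} if (\ref{eq:lucky}) holds for some $j>i$. Given the history, this has probability at most $L\cdot(1/N)\cdot(2m/N)$. A lucky backup therefore occurs with probability at most $2QLm/N^2\le1/20$. If there is none and stage $L$ is not completed, the simulation equals the real run and edge $L$ is not returned. \qed
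\end{proof}

\begin{proof}[of Theorem~\ref{thm:backups}]
The assumptions give $K\ge3$ and $K=\Theta(H\log(1/\eps))$. Take $L=K-1$ and $m=\lceil HK/\eps\rceil$. Then $L^2m\le2HK^3/\eps\le N$. The value at $s_I$ is at least $\gamma^K\ge3\eps$ in $\M$, and less than $\eps$ in $\M'$ by (\ref{eq:no}). Now apply Lemmas~\ref{lem:yao} and~\ref{lem:backups}. \qed
\end{proof}

\subsection{Certifying an Accurate Iterate}

\begin{proof}[of Theorem~\ref{thm:price}]
Take $L=\lfloor H/10\rfloor-1\ge H/30$ and $m=\lceil2HL/\eps\rceil$, so that $L^2m\le N$. Before discounting, let edge $1$ lead to $\top$ with probability $\eps$ and back to $s_I$ otherwise. Also give every state a move to $\bot$. This move carries no information, and Lemma~\ref{lem:backups} and (\ref{eq:no}) remain valid.

In $\M'$ we have $v[s_I]\le\eps/2$. Every path to $\top$ uses edge $1$, and its first use gives $v[s]\le\eps+v[s_I]\le3\eps/2$ for all $s$. In $\M$ we have $\gamma^{L+1}\ge0.9$, so $v[s_I]\ge0.9(\eps+(1-\eps)v[s_I])$. With $\eps\le1/20$ this gives $v[s_I]>6\eps$.

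Finally, in both MDPs redirect half of all probability that goes to $\bot$ to $\top$. Each value $v[s]$ becomes $(1+v[s])/2$. A backup for $x$ in the new MDP selects the same action as a backup for $2x-1$ in the old one. The new values at $s_I$ differ by more than $2\eps$, and the new $\M'$ satisfies $1/2\le f(0)\le v\le1/2+3\eps/4$. Lemmas~\ref{lem:yao} and~\ref{lem:backups} complete the proof. \qed
\end{proof}

\begin{remark}
Graph analysis does not circumvent these bounds, nor the bound in Section~\ref{sec:long}. Before discounting, mix every action with the uniform distribution on $S\cup\{\top,\bot\}$, using a weight $\eta>0$. The maximizing actions stay the same and the values change by at most $\eta H$, which is harmless for small $\eta$. After padding the action lists with duplicates, all MDPs in a family have the same transition graph and the same numbers of actions.
\end{remark}

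\section{A Sound Iteration for Long Horizons}

The horizon can be exponential in $n$ even if all probabilities are $1/2$~\cite{HM}. We show that the number of sweeps hardly depends on it.

\begin{theorem}\label{thm:upper}
There is a deterministic algorithm that, given $H$ and $\eps$, makes
\[
O\big(n\,(\log(n/\eps)+\log\log H)\big)
\]
sweeps on any $n$-state MDP of horizon at most $H$ and returns a vector $r$ with $|r[s]-v[s]|<\eps$ for all $s$. From each sweep for $x$ it uses only the set $\{s\mid f(x)[s]\ge x[s]\}$.
\end{theorem}
For a contracting MDP whose positive probabilities are at least $p\le1/4$, the bound is $O(n(\log(n/\eps)+\log\log(1/p)))$. We first construct a finite set of vectors that contains good lower and upper bounds for every MDP. We then eliminate wrong candidates until the remaining ones agree.

\subsection{Bounds with Short Descriptions}

Call $\ell$ a \emph{strict lower bound} if $f(\ell)[s]>\ell[s]$ for all $s\in S$. Call $u$ a \emph{strict upper bound} if $f(u)[s]<u[s]$ for all $s\in S$. These conditions imply $\ell\le v\le u$.

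\begin{example}
Let $s$ move to $\top$ with probability $\eta$ and to $t$ otherwise. Let $t$ move to $\bot$ with probability $\eta$ and to $s$ otherwise. The horizon is $1/\eta$. A vector $u$ is a strict upper bound exactly if $\eta(1-u[t])<u[s]-u[t]<\eta u[s]$. A uniform grid needs a mesh below $\eta$ to contain such a vector with entries in $[0,1]$. It is cheaper to store the difference $u[s]-u[t]$ as a floating-point number.
\end{example}

\begin{lemma}\label{lem:short}
From $S$, $H$ and $\eps$ one can compute a set $\mathcal C\subseteq\RR^S$ with
\[
\log|\mathcal C|=O\big(n\,(\log(n/\eps)+\log\log H)\big)
\]
such that every MDP on $S$ of horizon at most $H$ has a strict lower bound $\ell^*\in\mathcal C$ and a strict upper bound $u^*\in\mathcal C$ with $v-\eps<\ell^*$ and $u^*<v+\eps$ in every entry.
\end{lemma}
\begin{proof}
Let $\delta=\eps/10$, $\beta=\delta/(n+1)$ and $\tau=\beta/(2H)$. The \emph{gaps} of a vector $w$ on $S\cup\{\top,\bot\}$ are the $n+1$ differences between consecutive entries in sorted order. Consider all $w$ with $w[\top]>w[\bot]$ whose gaps are $0$ or integer powers of $1+\beta$ in $[\tau/2,2]$. Let $\mathcal C$ consist of their normalizations $(w-w[\bot])/(w[\top]-w[\bot])$. There are $(n+2)!$ orders and $O((n/\eps)\log(nH/\eps))$ choices for each gap. This gives the bound on $|\mathcal C|$.

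To construct $u^*$, put $T[\top]=T[\bot]=0$ and $w=v+\delta T/H$. Every $\alpha\in\Act(s)$ satisfies $\sum_t\alpha(t)T[t]\le T[s]-1$, and hence
\[
\textstyle\sum_t\alpha(t)w[t]\le w[s]-\delta/H .
\]
First replace all gaps smaller than $\tau$ by $0$. This changes any difference of two entries by at most $\delta/(2H)$. The resulting vector $w'$ thus satisfies $\sum_t\alpha(t)w'[t]<w'[s]$.

Next, multiply the $i$th gap from below, if it is nonzero, by the unique
\[
\sigma_i\in\big((1+\beta)^{-i},(1+\beta)^{1-i}\big]
\]
that turns it into an integer power of $1+\beta$. The factors decrease with $i$ and lie in $[1-\delta,1]$. So the new vector is $w''=\varphi(w')$ for a strictly increasing concave function $\varphi$, and its nonzero gaps lie in $[\tau/2,2]$. Jensen's inequality gives
\[
\textstyle\sum_t\alpha(t)w''[t]\le\varphi\big(\sum_t\alpha(t)w'[t]\big)<w''[s].
\]
For every $t$, including $\top$, the difference $w''[t]-w''[\bot]$ is within $\delta+\delta/2+\delta(1+\delta)\le3\delta$ of $v[t]$. The normalization $u^*$ of $w''$ is therefore a strict upper bound in $\mathcal C$, with error at most $6\delta/(1-3\delta)<\eps$.

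For $\ell^*$, start from $w=v-\delta T/H$. An action $\alpha\in\Act(s)$ with $\alpha\cdot v=v[s]$ satisfies $\sum_t\alpha(t)w[t]\ge w[s]+\delta/H$. Proceed as before, but number the gaps from above, so that $\varphi$ is convex. \qed
\end{proof}

\subsection{Choosing the Next Vector}

For $x,y\in\RR^S$, let $\exc(x,y)=\max(0,\max_{s\in S}(x[s]-y[s]))$. A state $s\in S$ is a \emph{peak} of $x-y$ if $x[s]-y[s]=\exc(x,y)$. Since actions are distributions, $f(x)\le f(y)+\exc(x,y)$.

\begin{lemma}\label{lem:peak}
Let $P=\{s\mid f(x)[s]\ge x[s]\}$. If $u$ is a strict upper bound, no peak of $x-u$ lies in $P$. If $\ell$ is a strict lower bound, every peak of $\ell-x$ lies in $P$.
\end{lemma}
\begin{proof}
At a peak $s$ of $x-u$ we have $f(x)[s]<u[s]+\exc(x,u)=x[s]$. At a peak $s$ of $\ell-x$ we have $f(x)[s]>\ell[s]-\exc(\ell,x)=x[s]$. \qed
\end{proof}

The algorithm maintains sets $\mathcal L$ and $\mathcal U$ of candidates for the two bounds. Its measure of progress is the set of \emph{conflicts}
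\[
\mathcal K=\{(\ell,u)\in\mathcal L\times\mathcal U\mid\ell\not\le u\}.
\]

\medskip\noindent
\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm 1.} Sound iteration by elimination.
\begin{enumerate}
\item Set $\mathcal L\gets\mathcal C$ and $\mathcal U\gets\mathcal C$.
\item While $\mathcal K\ne\emptyset$:
\begin{enumerate}
\item choose $x\in\RR^S$ minimizing $\Phi(x)=\sum_{(\ell,u)\in\mathcal K}\big(\exc(x,u)+\exc(\ell,x)\big)$;
\item sweep for $x$ and set $P\gets\{s\mid f(x)[s]\ge x[s]\}$;
\item remove from $\mathcal U$ each $u$ such that $x-u$ has a peak in $P$;
\item remove from $\mathcal L$ each $\ell$ such that $\ell-x$ has a peak outside $P$.
\end{enumerate}
\item Return the entrywise maximum $r$ of $\mathcal L$.
\end{enumerate}}}
\medskip

\begin{lemma}\label{lem:quarter}
Each iteration of Algorithm 1 removes at least a quarter of the conflicts.
\end{lemma}
\begin{proof}
The function $\Phi$ is convex, piecewise linear and nonnegative. It has a minimizer $x$, and $0$ is a subgradient there. Hence for each conflict $\pi=(\ell,u)$ there are nonnegative measures $a_\pi,b_\pi$ on $S$, each of mass at most one, with the following properties.
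\begin{itemize}
\item The measure $a_\pi$ is supported on peaks of $x-u$, and it has mass one if $\exc(x,u)>0$.
\item The measure $b_\pi$ is supported on peaks of $\ell-x$, and it has mass one if $\exc(\ell,x)>0$.
\item $\sum_\pi a_\pi=\sum_\pi b_\pi$. Call this measure $\nu$.
\end{itemize}
As $\ell\not\le u$, at least one of the two excesses is positive. Thus $2\nu(S)\ge|\mathcal K|$. Whatever set $P$ the sweep produces,
\[
\sum_\pi\big(a_\pi(P)+b_\pi(S\setminus P)\big)=\nu(S)\ge|\mathcal K|/2 .
\]
Each summand is at most $2$, and it is $0$ unless $\ell$ or $u$ is removed. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:quarter}, the algorithm stops after at most $1+\log_{4/3}|\mathcal C|^2$ sweeps. By Lemma~\ref{lem:peak}, it never removes $\ell^*$ from $\mathcal L$ or $u^*$ from $\mathcal U$. At the end there is no conflict, so $\ell^*\le r\le u^*$. Lemma~\ref{lem:short} gives both the precision and the count. \qed
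\end{proof}
Step (a) is a linear program whose size is polynomial in $|\mathcal C|$. This is the source of the exponential computation between sweeps.

\section{A Lower Bound for Long Horizons}\label{sec:long}

Theorem~\ref{thm:upper} pays $\log\log H$ sweeps per state for locating the orders of magnitude of the gaps. One might hope to locate them all in parallel. We show that this saves at most a logarithmic factor.

\begin{theorem}\label{thm:long}
For all sufficiently large $n$ and all $H\ge2^{n^5}$, every correct algorithm needs $\Omega(n\log\log H/\log n)$ sweeps. This holds for MDPs with $O(n\sqrt{\log H})$ actions per state and at most four successors per action.
\end{theorem}
In this range, and for fixed $\eps$, Theorem~\ref{thm:upper} gives $O(n\log\log H)$ sweeps.

The hard MDP contains a chain whose values lie at secret orders of magnitude. A link of the chain shows up in a sweep only if the vector guesses the corresponding magnitude. If the vector guesses too high at some state, an action leading to that state hides the rest of the chain. A sweep then tells little more than where the first such guess is.

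\subsection{A Chain of Secret Magnitudes}

We use the parameters
\begin{gather*}
N=\lfloor n/2\rfloor-1,\qquad M=\lceil\sqrt{\log H}\,\rceil,\qquad I=2(N+1)M,\\
\kappa=\frac1{16NI},\qquad\kappa_i=(I-i)\kappa,\qquad\Lambda=\frac{100}\kappa,\qquad\zeta_i=\Lambda^{-i},\qquad\omega=\Lambda^{-2}.
\end{gather*}
Since $n\le M^{2/5}$, we have $I\log\Lambda=O(M^{7/5}\log M)$. Thus $H\ge\Lambda^{6I}$ for large $n$.

The states are $s_I$, $a_0,\dots,a_N$ and $h_1,\dots,h_N$. A remaining state, if any, moves to $\bot$. We call the $a_j$ and $h_j$ \emph{chain states}. State $a_j$ has the public index $e_j=(2j+1)M+1$. State $h_j$ has a secret index $r_j$, drawn independently and uniformly from
\[
J_j=\{2jM+1,\dots,2jM+M\}.
\]
Thus $e_0<r_1<e_1<\dots<r_N<e_N<I$.

A \emph{move} is a distribution, with all unspecified probability going to $s_I$. Offering a move \emph{at rate} $\lambda$ in state $s$ gives the action that performs the move with probability $\lambda$ and stays in $s$ otherwise. The move $\capm(t,i)$ goes to $t$ with probability $1/2$ and to $\bot$ with probability $4\zeta_i$. The following actions are \emph{public}.
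\begin{itemize}
\item The only action of $s_I$ goes to $a_N$.
\item State $a_0$ has, at rate $1$, the move to $\top$ with probability $\zeta_{e_0}$.
\item Each chain state has a self-loop. It also has, at rate $1$, the \emph{common moves}: the move to $s_I$, all $\capm(a_j,e_j)$, and all $\capm(h_j,2jM)$.
\end{itemize}
For each $1\le j\le N$ there are three kinds of \emph{secret} actions.
\begin{itemize}
\item \emph{Caps of $j$.} For $i\in J_j$ with $i\le r_j$, each chain state has $\capm(h_j,i)$ at rate $\omega^i$.
\item \emph{Link $j$.} State $a_j$ has, at rate $\omega^I$, the move to $h_j$ with probability $\zeta_{e_j}/\zeta_{r_j}$ and to $\bot$ with probability $\kappa\zeta_{e_j}$.
\item \emph{Rungs of $j$.} For $i\in J_j$ with $i\ge r_j$, state $h_j$ has rung $i$ at rate $\omega^{2I-i}$. It moves to $a_{j-1}$ with probability $\zeta_i/\zeta_{e_{j-1}}$ and to $\bot$ with probability $\kappa_i\zeta_i$.
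\end{itemize}
Public actions come first in each list, and the order of the others is fixed independently of the secret. Discounting gives $\M$. Deleting link $j$, for an independent uniform $j$, gives $\M'$.

For a vector $x$, write $c=x[s_I]$ and $y[t]=x[t]-c$. The \emph{gain} of a move is its expectation of $x$, minus $c$. The three kinds of moves have the gains
\begin{align*}
\capm(t,i)&:\quad y[t]/2-4\zeta_ic,\\
\text{link }j&:\quad\zeta_{e_j}\big(y[h_j]/\zeta_{r_j}-\kappa c\big),\\
\text{rung }i\text{ of }j&:\quad\zeta_i\big(y[a_{j-1}]/\zeta_{e_{j-1}}-\kappa_ic\big).
\end{align*}
A move with gain $g$ and rate $\lambda$ at $s$ has the \emph{advantage} $\lambda(g-y[s])$. Backups maximize the advantage.

\begin{lemma}\label{lem:values}
We have $v[s_I]\ge7/8$ in $\M$ and $v[s_I]\le1/8$ in $\M'$.
\end{lemma}
\begin{proof}
In $\M$, use link $j$ at $a_j$, rung $r_j$ at $h_j$, and the move to $\top$ at $a_0$. Ignore discounting for now. An excursion from $s_I$ visits $a_j$ with probability $\zeta_{e_N}/\zeta_{e_j}$ and $h_j$ with probability $\zeta_{e_N}/\zeta_{r_j}$. It ends in $\top$ with probability $\zeta_{e_N}$, and in $\bot$ with probability at most $2NI\kappa\zeta_{e_N}=\zeta_{e_N}/8$. So $\top$ is reached with probability at least $8/9$. The expected number of steps is at most $(2N+2)\omega^{-2I}/\zeta_{e_N}\le\Lambda^{5I+1}$. Discounting thus loses at most $\Lambda^{5I+1}/H\le1/100$.

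Now let link $j$ be deleted. Put $c=1/8$, $y[a_l]=\zeta_{e_l}$ for $l<j$, $y[h_l]=\zeta_{r_l}$ for $l\le j$, and $y=0$ at all other states of $S$. Every cap has gain at most $0$. By the formulas above, every other move offered at $s$ has gain at most $y[s]$. As $x\ge0$, discounting preserves the resulting inequality $f(x)\le x$. Hence $v[s_I]\le c$. \qed
\end{proof}

\subsection{What One Sweep Reveals}

\begin{lemma}\label{lem:reveal}
For each $x\in\RR^S$ there are sets $G_j(x)\subseteq J_j$ with at most four elements each, independent of the secret, such that the following holds in $\M$.
\begin{enumerate}
\item The sweep for $x$ returns link $j$ only if $r_j\in G_j(x)$.
\item The result of the sweep is determined by $x$, by the pairs $(j,r_j)$ with $r_j\in G_j(x)$, and by a \emph{summary} that takes at most $6n^2$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu\ge0$ be the largest gain of a common move. It depends only on $x$. Suppose that a secret action with gain $g$ is returned at $s$. It beats the self-loop, so $g>y[s]$. Its gain must then exceed the gain of every action at $s$ that has a higher rate. We call this the \emph{rate rule}. In particular $g>\mu$. Note that all caps have higher rates than all links and rungs. The common moves also give
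\begin{equation}\label{eq:mu}
y[a_j]\le2\mu+8\zeta_{e_j}c\qquad\text{and}\qquad y[h_j]\le2\mu+8\zeta_{2jM}c .
\end{equation}

If $c\le0$, then (\ref{eq:mu}) shows that all secret moves have gain at most $\mu$. Only public actions are returned, and we take $G_j(x)=\emptyset$. If $c>0$, we divide all $y[t]$ and all gains by $c$ and so assume $c=1$ in the formulas. By (\ref{eq:mu}),
\begin{equation}\label{eq:rung}
\text{rung $i$ has gain at most }8\zeta_i+\mu/2 .
\end{equation}
Put $E_j=y[h_j]/2-\mu\le4\zeta_{2jM}$. The gain of $\capm(h_j,i)$ is $\mu+E_j-4\zeta_i$. Call $j$ \emph{high} if $E_j\ge5\zeta_{r_j}$. Let $t$ be the least high index, or $\infty$ if there is none. The summary records $t$. We go through the secret actions in five groups.

\smallskip\noindent\emph{Links.} Suppose link $j$ is returned, with gain $g$. From $g>0$ we get $y[h_j]>\kappa\zeta_{r_j}$ and $g\le y[h_j]/4$. The rate rule for $\capm(h_j,r_j)$ gives $g>y[h_j]/2-4\zeta_{r_j}$. Hence
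\[
\kappa\zeta_{r_j}<y[h_j]<16\zeta_{r_j}.
\]
As $\Lambda>16/\kappa$, at most one index in $J_j$ satisfies this in place of $r_j$. We put it into $G_j(x)$. This proves the first claim.

\smallskip\noindent\emph{Caps and rungs of $j>t$.} The move $\capm(h_t,r_t)$ has gain at least $\mu+\zeta_{r_t}$, and its rate is higher than that of all these actions. Their gains are at most $\mu+8\zeta_{2jM}<\mu+\zeta_{r_t}$, by the bound on $E_j$ and by (\ref{eq:rung}). None of them is returned.

\smallskip\noindent\emph{Caps of $j<t$.} Such a cap is returned only if its gain exceeds $\mu$. As $j$ is not high, this forces $4\zeta_{r_j}<E_j<5\zeta_{r_j}$. At most one index in $J_j$ satisfies this in place of $r_j$, and we add it to $G_j(x)$.

\smallskip\noindent\emph{Caps of $t$.} Let $g_i$ be the gain of $\capm(h_t,i)$ for $i\in J_t$, whether or not this cap exists. It increases with $i$. For a chain state $s$, let $i_s$ be the least $i$ with $g_i>y[s]$. If there is none, no cap of $t$ is returned at $s$. Otherwise, for $i\ge i_s+2$,
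\[
g_i-y[s]\le(g_{i_s+1}-y[s])+4\zeta_{i_s+1}\le2(g_{i_s+1}-y[s]),
\]
because $g_{i_s+1}-y[s]\ge4(\zeta_{i_s}-\zeta_{i_s+1})$. Cap $i_s+1$ exists whenever cap $i$ does, and its rate is larger by a factor of at least $1/\omega$. So only the caps $i_s$ and $i_s+1$ can be returned at $s$. Which of them exist is decided by comparing $r_t$ with at most $2n$ thresholds, which depend only on $x$ and $t$. The summary records the outcome, one of at most $2n+1$.

\smallskip\noindent\emph{Rungs of $j\le t$.} Let $w=y[a_{j-1}]/\zeta_{e_{j-1}}$, and now let $g_i=\zeta_i(w-\kappa_i)$ for all $i\in J_j$. Put $\theta=\max(\mu,y[h_j])\ge0$. Only rungs with $g_i>\theta$ can be returned. Assume that some $i\in J_j$ satisfies this, and let $i^\circ$ be the largest. It depends only on $x$ and $j$.

We claim that only the rungs $i^\circ$ and $i^\circ-1$ can be returned. Suppose rung $i=i^\circ-1-d$ is returned, with $d\ge1$. Then rung $i^\circ-1$ exists as well. From $g_i>0$ we get $w\ge\kappa_{i^\circ}+2\kappa$, and hence $g_{i^\circ-1}\ge(\Lambda/2)g_{i^\circ}\ge2\theta$. Also $g_i\le\Lambda^dg_{i^\circ-1}$. Whatever the sign of $y[h_j]$, it follows that
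\[
g_i-y[h_j]\le2\Lambda^d\big(g_{i^\circ-1}-y[h_j]\big).
\]
The rate of rung $i$ is $\Lambda^{-2d}$ times that of rung $i^\circ-1$. So the latter has the larger advantage, a contradiction.

Add $i^\circ$ and, if it lies in $J_j$, also $i^\circ+1$ to $G_j(x)$. If $r_j\notin G_j(x)$, then either $r_j\le i^\circ-1$ and both rungs exist, or $r_j\ge i^\circ+2$ and neither exists. For $j=t$, one bit of the summary tells which.

Let $j<t$ and suppose $r_j\ge i^\circ+2$. By the choice of $i^\circ$, and because $w>\kappa_{i^\circ}$,
\[
\theta\ge g_{i^\circ+1}\ge\kappa\zeta_{i^\circ+1}\ge100\zeta_{r_j}.
\]
Since $j$ is not high, $\theta\le2\mu+10\zeta_{r_j}$. Therefore $\mu\ge\zeta_{r_j}$. On the other hand, $g_{i^\circ}>\mu$ and (\ref{eq:rung}) give $\mu<16\zeta_{i^\circ}$. Together,
\[
\zeta_{2jM+M}\le\mu<\zeta_{2jM}.
\]
At most one $j$ satisfies this, and it is determined by $x$. A second bit of the summary settles the alternative for that $j$.

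\smallskip
The data in the second claim now determine, at each state, a set of existing actions that contains the returned one. They therefore determine the returned action. The summary takes at most $4(N+1)(2n+1)\le6n^2$ values. \qed
\end{proof}

\subsection{Counting the Possible Runs}

\begin{proof}[of Theorem~\ref{thm:long}]
Let $A=6n^2$ and $Q=\lfloor N\log M/(40\log A)\rfloor$. Then $Q=\Omega(n\log\log H/\log n)$. Since $n\le M^{2/5}$, we also have $4Q\le\sqrt M$ for large $n$.

Fix a deterministic strategy that makes $Q$ sweeps in $\M$. Say that $j$ is \emph{caught} if $r_j\in G_j(x)$ for some queried vector $x$. The \emph{record} of a run consists of the $Q$ summaries, the set $\Gamma$ of caught indices, and, for each $j\in\Gamma$, the first sweep that catches $j$ together with the position of $r_j$ in the corresponding set $G_j(x)$.

By Lemma~\ref{lem:reveal} and induction over the sweeps, the record determines the run and all $r_j$ with $j\in\Gamma$. So each record has probability at most $M^{-|\Gamma|}$. For a given $\Gamma$ there are at most $A^Q(4Q)^{|\Gamma|}$ records. Hence, for large $n$,
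\[
\Pr\big(|\Gamma|\ge N/10\big)\le A^Q\,2^N\,M^{-N/20}\le\big(2M^{-1/40}\big)^N\le1/10 .
\]
The index of the link that is missing from $\M'$ is uniform and independent of the run on $\M$. It is thus caught with probability at most $1/5$, and by Lemma~\ref{lem:reveal} the link is returned only then. By Lemma~\ref{lem:values}, the two values differ by at least $3/4>2\eps$. Lemma~\ref{lem:yao} completes the proof. \qed
\end{proof}

\section{Conclusion}

We have determined how many Bellman updates a guaranteed approximation of maximal reachability probabilities takes in two regimes. When the state space is polynomially larger than $H/\eps$, sound value iteration is asymptotically optimal in the worst case, and certification can be costly even if plain value iteration is accurate after one step. For fixed $\eps$ and $H\ge2^{n^5}$, the number of sweeps is $n\log\log H$ up to a factor $O(\log n)$.

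Two questions remain open. For fixed $\eps\le1/20$ and $\sqrt n\le H<2^{n^5}$, our results place the number of sweeps only between $\Omega(\sqrt n)$ and $O(\min\{H,n\log n\})$. We also do not know whether the count in Theorem~\ref{thm:upper} can be attained with polynomial time between sweeps.

\end{document}
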